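# A short proof of the $o(1/k^2)$ rate of the accelerated proximal gradient algorithm for multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Yang stated that the multiobjective proximal gradient algorithm with extrapolation $\frac{k-1}{k+\alpha-1}$, $\alpha>3$, has merit values $u_0(x^k)=o(1/k^2)$ and steps of length $o(1/k)$. We give a short, self-contained proof. The merit function is a supremum over all comparison points, but it is dominated by finitely many monotone sequences, and one linear inequality controls each of them. We assume only that the iterates are bounded, which follows from the hypotheses used in earlier proofs, and we obtain in addition $\sum_k k\,u_0(x^k)<\infty$. The other estimates of their theorem and the convergence of the iterates follow. Examples show that the corrections we make to the printed statement are needed.

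## 1 Introduction

Consider the problem
$$\min_{x\in\mathbb R^n}F(x)=(F_1(x),\dots,F_m(x)),\qquad F_i=f_i+g_i. \tag{1}$$
Each $f_i:\mathbb R^n\to\mathbb R$ is convex with an $L$-Lipschitz gradient, and each $g_i:\mathbb R^n\to(-\infty,+\infty]$ is closed, proper and convex. Descent methods such as those of [6, 9] look for a weakly Pareto optimal point without fixing weights in advance. Their progress is measured by the merit function of [10],
$$u_0(x)=\sup_{z\in\mathbb R^n}\ \min_{1\le i\le m}\,[F_i(x)-F_i(z)]. \tag{2}$$

For $m=1$, this is the usual objective gap. Beck and Teboulle [3] proved that FISTA reduces it at the rate $O(1/k^2)$, and Chambolle and Dossal [4] proved convergence of the iterates for a variant. Attouch and Peypouquet [2] obtained $o(1/k^2)$ for the extrapolation $\frac{k-1}{k+\alpha-1}$ with $\alpha>3$.

For several objectives, the rate $O(1/k^2)$ is due to Tanabe, Fukuda and Yamashita [11, 12]; see also Sonntag and Peitz [8]. Zhang and Yang [14, Theorem 1] stated the rate $o(1/k^2)$ and followed the argument of [2]. Two obstacles to this transfer are pointed out by Huang [7]. First, the gap $\min_i[F_i(x^k)-F_i(z)]$, which [14] treats as nonnegative, can be negative even at a weakly Pareto optimal $z$. Second, a rate for each fixed $z$ need not pass to the supremum in (2).

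The closest earlier work, and the simplest complete proof known to us, is [7, Theorem 5.1], which also covers more general momentum rules. Under Assumption (A) below, it reduces (2) to a ball. It then proves an estimate that is uniform on that ball, by selecting indices with small steps in the windows $[K,2K]$ and $[3K,4K]$, summing by parts between them, and bounding the boundary and interior terms.

Our proof needs neither the reduction to a ball nor the window estimate. Let $c=\lim F(x^k)$. We bound the gap at $z$ by a monotone sequence that depends on $z$ only through the index set $\{i:F_i(z)\ge c_i\}$. There are finitely many such sets. It is therefore enough to treat one fixed $z$, with constants that may depend on $z$ in any way, and this takes the single inequality (13).

The same argument weakens (A) to boundedness of the iterates and gives $\sum_k k\,u_0(x^k)<\infty$. Some hypothesis is needed, since the theorem as printed in [14] is false. Remark 1 lists the differences between that statement and ours.

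Sect. 2 fixes notation and Sect. 3 recalls the algorithm. Sect. 4 contains the proof and credits its ingredients. Sect. 5 gives the counterexamples, and Sect. 6 concludes.

## 2 Preliminary Results

Inequalities between vectors are componentwise, and $\triangle^m$ is the unit simplex. Put $D=\bigcap_i\operatorname{dom}F_i$. A point $x^*\in D$ is *weakly Pareto optimal* if no $z$ satisfies $F(z)<F(x^*)$, and $X^*$ is the set of these points. For $x\in D$, only points $z\in D$ matter in (2), and the choice $z=x$ gives $u_0(x)\ge0$.

We use two classical facts.

**Lemma 1** ([5]). *Let $\psi_1,\dots,\psi_m$ be real convex functions on a nonempty convex set $D$, with $\max_i\psi_i\ge\theta$ on $D$. Then some $\lambda\in\triangle^m$ satisfies $\sum_i\lambda_i\psi_i\ge\theta$ on $D$.*

*Proof.* Separate $(\theta,\dots,\theta)$ from the open convex set $\{w\in\mathbb R^m: w>\psi(z)\text{ for some }z\in D\}$. The normal is nonnegative, because increasing a coordinate does not leave this set. ∎

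**Lemma 2** (Abel's inequality). *If $r_1\ge r_2\ge\dots\ge0$ and $B_N=b_1+\dots+b_N\le P$ for all $N\ge1$, then $\sum_{k=1}^Nr_kb_k\le r_1P$ for all $N\ge1$.*

*Proof.* The sum equals $\sum_{k<N}(r_k-r_{k+1})B_k+r_NB_N$. ∎

For comparison, we record the hypothesis of [7, 12].

**Assumption (A).** For every $x$ with $F(x)\le F(x^0)$ there is $x^*\in X^*$ with $F(x^*)\le F(x)$, and
$$R:=\sup_{x^*\in X^*,\ F(x^*)\le F(x^0)}\ \ \inf_{z:\,F(z)=F(x^*)}\|z-x^0\|^2<\infty .$$

## 3 The fast proximal gradient algorithm

Fix $\ell\ge L$ with $\ell>0$. For $x\in D$ and $y\in\mathbb R^n$, let
$$\psi_i(z;x,y)=f_i(y)+\langle\nabla f_i(y),z-y\rangle+g_i(z)-F_i(x)+\tfrac\ell2\|z-y\|^2 .$$
The function $\max_i\psi_i(\cdot\,;x,y)$ is closed, proper and strongly convex, so it has a unique minimizer $p_\ell(x,y)\in D$. The descent lemma and the convexity of $f_i$ give
$$F_i(z)-F_i(x)\le\psi_i(z;x,y)\le F_i(z)-F_i(x)+\tfrac\ell2\|z-y\|^2. \tag{3}$$

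We study the algorithm of [14], run without its stopping test.

**Algorithm 1.** Choose $\alpha>3$ and $x^{-1}=x^0\in D$. For $k=0,1,2,\dots$, set
$$\beta_k=\frac{k-1}{k+\alpha-1},\qquad y^{k+1}=x^k+\beta_k(x^k-x^{k-1}),\qquad x^{k+1}=p_\ell(x^k,y^{k+1}).$$

## 4 The convergence rate analysis

Write
$$a=\alpha-1>2,\qquad v^k=x^k-x^{k-1},\qquad d_k=\|v^k\|^2,$$
$$\sigma_k(z)=\min_i\,[F_i(x^k)-F_i(z)],\qquad M(z)=a\|x^0-z\|^2 .$$
In this notation, the auxiliary sequence of [14] is
$$\mathscr E_k(z)=\frac{2(k+a-1)^2}{\ell a}\,\sigma_k(z)+a\Big\|x^k+\frac{k-1}{a}v^k-z\Big\|^2,\qquad k\ge1 .$$

Multiplying all $f_i$, $g_i$ and $\ell$ by one positive number changes neither the iterates nor the assertions of Theorems 1 and 2. **In the lemmas and proofs below we therefore take $\ell=2$.** Put
$$Q_k(z)=a\|x^k-z\|^2+2(k-1)\langle v^k,x^k-z\rangle .$$

**Lemma 3.** *For each $k\ge0$ there is $\lambda^{k+1}\in\triangle^m$ such that, for all $i$ and all $z\in D$,*
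$$F_i(x^{k+1})+d_{k+1}\le F_i(x^k)+\beta_k^2d_k, \tag{4}$$
$$(k+a)\langle\lambda^{k+1},F(x^{k+1})-F(z)\rangle\le Q_k(z)-Q_{k+1}(z)+kd_{k+1}+(k+a)\beta_k^2d_k. \tag{5}$$

*Proof.* Apply Lemma 1 to $\psi_i=\psi_i(\cdot\,;x^k,y^{k+1})$ and $\theta=\max_i\psi_i(x^{k+1})$, and call the multiplier $\lambda=\lambda^{k+1}$. The $2$-strongly convex function $\sum_i\lambda_i\psi_i$ attains its minimum $\theta$ over $D$ at $x^{k+1}$. Its value at $z$ is thus at least $\theta+\|x^{k+1}-z\|^2$. By (3),
$$\max_i[F_i(x^{k+1})-F_i(x^k)]\le\theta\le\langle\lambda,F(z)-F(x^k)\rangle+\|y^{k+1}-z\|^2-\|x^{k+1}-z\|^2 .$$
Taking $z=x^k$ gives (4). For (5), bound the maximum from below by the $\lambda$-average, multiply by $k+a$, and expand the squares:
$$\begin{aligned}(k+a)\|y^{k+1}-z\|^2&=k\|x^k-z\|^2+Q_k(z)+(k+a)\beta_k^2d_k,\\ (k+a)\|x^{k+1}-z\|^2&=k\|x^k-z\|^2+Q_{k+1}(z)-kd_{k+1}.\qquad∎\end{aligned}$$

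Let $S_k=\frac12k(k+2a-1)$, so that $S_{k+1}=S_k+k+a$, and define
$$H_k(z)=S_k\sigma_k(z)+\tfrac12k(k-1)d_k+Q_k(z).$$

**Lemma 4.** *For $z\in D$, the sequence $H_k(z)$ is nonincreasing, and for $k\ge1$,*
$$H_k(z)+(a-2)\sum_{j=0}^{k-1}jd_{j+1}\le M(z), \tag{6}$$
$$S_k\sigma_k(z)+(a-2)\|x^k-z\|^2\le M(z). \tag{7}$$

*Proof.* By (4),
$$\sigma_{k+1}(z)+d_{k+1}\le\sigma_k(z)+\beta_k^2d_k. \tag{8}$$
The left side of (5) is at least $(k+a)\sigma_{k+1}(z)$. Adding $S_k$ times (8), and omitting the argument $z$, we get
$$S_{k+1}\sigma_{k+1}+(S_k-k)d_{k+1}+Q_{k+1}\le S_k\sigma_k+S_{k+1}\beta_k^2d_k+Q_k .$$
Here $S_k-k=\frac12(k+1)k+(a-2)k$. Also $d_0=0$, and for $k\ge1$,
$$S_{k+1}\beta_k^2=\frac{k(k-1)}2\cdot\frac{k^2-1}{k^2}\cdot\frac{k(k+2a)}{(k+a)^2}\le\frac{k(k-1)}2. \tag{9}$$
Hence $H_{k+1}+(a-2)kd_{k+1}\le H_k$. Since $H_0=M(z)$, this proves (6). Finally, $H_k$ exceeds the left side of (7) by $\frac12\|(k-1)v^k+2(x^k-z)\|^2+\frac12(k-1)d_k\ge0$. ∎

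**Theorem 1.** *Let $\alpha>3$, and suppose that the sequence $\{x^k\}$ of Algorithm 1 is bounded. Then $c=\lim F(x^k)$ exists in $\mathbb R^m$, and $\Omega=\{x:F(x)\le c\}$ is a nonempty subset of $X^*$. For all $x^*\in\Omega$ and $z\in\mathbb R^n$:*

(i) $\mathscr E_k(x^*)\le M(x^*)$ *for all $k\ge1$;*

(ii) $\displaystyle\sum_{k\ge1}(k+\alpha-1)\sigma_k(z)\le\frac{\ell(\alpha-1)M(z)}{\alpha-3}$*, where the sum may be $-\infty$;*

(iii) $\displaystyle\sum_{k\ge0}k\|x^{k+1}-x^k\|^2\le\frac{M(x^*)}{\alpha-3}$;

(iv) $k^2\|x^{k+1}-x^k\|^2+(k+1)^2\sigma_k(x^*)\to0$;

(v) $u_0(x^k)=o(1/k^2)$ *and* $\|x^{k+1}-x^k\|=o(1/k)$*. Moreover,* $\sum_{k\ge1}k\,u_0(x^k)<\infty$.

*Proof.* We prove (v) in three steps and then deduce the other items.

*Step 1: a bound for each fixed point.* Taking $z=x^k$ in (6) gives
$$\tfrac12k(k-1)d_k+(a-2)\sum_{j<k}jd_{j+1}\le a\|x^0-x^k\|^2. \tag{10}$$
So $k^2d_k$ is bounded and $\sum kd_k<\infty$. In particular, $Q_k(z)$ is bounded for each $z$. Put $W_i^k=F_i(x^k)+d_k$. Adding $(k+a)d_{k+1}$ to both sides of (5) and summing, we obtain
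$$P(z):=\sup_{N\ge1}\ \sum_{k=1}^N(k+a-1)\langle\lambda^k,W^k-F(z)\rangle<\infty\qquad(z\in D). \tag{11}$$

By (4), each $W_i^k$ decreases to a limit $c_i$. Let $\bar x$ be a cluster point of $\{x^k\}$. Lower semicontinuity gives $F(\bar x)\le c$, so $c$ is finite and $\bar x\in\Omega$. Since $d_k\to0$, also $F(x^k)\to c$.

*Step 2: the key inequality.* Fix $z\in D$ and let $J=J(z)=\{i:F_i(z)\ge c_i\}$. This set is nonempty, because $F(z)<c\le W^k$ would contradict (11). As $z$ is arbitrary, this also shows $\Omega\subset X^*$. The sequence
$$r_k^J=\min_{i\in J}\,(W_i^k-c_i)$$
is nonnegative and nonincreasing, and
$$\sigma_k(z)+d_k=\min_i\,[W_i^k-F_i(z)]\le r_k^J. \tag{12}$$

Choose $\delta,C>0$ such that $c_i-F_i(z)\ge\delta$ for $i\notin J$ and $c_i-F_i(z)\ge\delta-C$ for $i\in J$. Then, for every $i$ and $k$,
$$\delta\,r_k^J\le r_k^J\,[W_i^k-F_i(z)]+C\,[W_i^k-F_i(\bar x)]. \tag{13}$$
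Indeed, for $i\notin J$ the two terms on the right are at least $\delta r_k^J$ and $0$. For $i\in J$ they are at least $(\delta-C)r_k^J$ and $Cr_k^J$.

Multiply (13) by $(k+a-1)\lambda_i^k$ and sum over $i$ and $k$. By (11) and Lemma 2,
$$\delta\sum_{k\ge1}(k+a-1)\,r_k^J\le r_1^JP(z)+CP(\bar x)<\infty .$$

*Step 3: the supremum.* Let $V_k=u_0(x^k)+d_k$. By (12), $V_k\le\sum_Jr_k^J$, where $J$ runs over the finitely many sets of the form $J(z)$. Hence $\sum kV_k<\infty$. By (8), $V_k$ is nonincreasing, so
$$\frac{k^2}4V_k\le\sum_{k/2\le j\le k}jV_j\longrightarrow0 .$$
Both $u_0(x^k)$ and $d_k$ are nonnegative, so **(v)** is proved.

For the remaining items, fix $x^*\in\Omega$ and evaluate $\sigma_k,Q_k,H_k,\mathscr E_k,M$ at $x^*$. Since $F(x^*)\le W^k$, we have $-d_k\le\sigma_k\le u_0(x^k)$. Thus $\sum k|\sigma_k|<\infty$ and $k^2\sigma_k\to0$. With (v), this gives **(iv)** and
$$Q_k=a\|x^k-x^*\|^2+o(1),\qquad H_k=a\|x^k-x^*\|^2+o(1). \tag{14}$$
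Letting $k\to\infty$ in (6) now gives **(iii)**.

**(i)** For $k\ge1$, the numbers
$$T_k=S_k-\frac{(k+a-1)^2}a=\frac{(k-1)\big((a-2)k+2(a-1)^2\big)}{2a}$$
are nonnegative and increasing. By (9), $T_k\beta_k^2\le T_{k+1}\beta_k^2\le\frac{k(k-1)}2-\frac{(k-1)^2}a$. Expanding the square in $\mathscr E_k$ and using (8), we find
$$H_k-\mathscr E_k=T_k\sigma_k+\Big(\frac{k(k-1)}2-\frac{(k-1)^2}a\Big)d_k\ge T_k(\sigma_{k+1}+d_{k+1})\ge0 .$$
So $\mathscr E_k\le H_k\le M$.

**(ii)** If $z\notin\Omega$, then $\sigma_k(z)\to\min_i[c_i-F_i(z)]<0$ and the sum is $-\infty$. So let $z=x^*\in\Omega$. Sum (5), using (14), (iii) and $(k+a)\beta_k^2\le k-1$ for $k\ge1$:
$$\sum_{k\ge1}(k+a-1)\sigma_k\le M+2\sum_{k\ge0}kd_{k+1}\le\frac{aM}{a-2}.$$
By (7), $\sigma_k\le M/S_k$. Since $S_k\ge\max\{a,\frac12k(k-1)\}$ for $k\ge1$,
$$\sum_{k\ge1}\sigma_k\le M\Big(\frac2a+\sum_{k\ge3}\frac2{k(k-1)}\Big)=\frac{a+2}aM\le\frac{aM}{a-2}.$$
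Adding the two bounds proves (ii). ∎

Convergence of the iterates, proved under (A) in [12, Theorem 12] and asserted in [14, Theorem 2], is now immediate.

**Theorem 2.** *Under the hypotheses of Theorem 1, $\{x^k\}$ converges to a weakly Pareto optimal point.*

*Proof.* Take the cluster point $\bar x\in\Omega\subset X^*$. By (14), the monotone sequence $H_k(\bar x)$ tends to $0$ along a subsequence, so it tends to $0$. Using (14) again, $x^k\to\bar x$. ∎

**Remark 1** (the hypotheses and the statement). By (7), the iterates are bounded whenever there is a bounded sequence $\{z^k\}$ with $F(z^k)\le F(x^k)$. This covers the earlier settings.

- The proof in [14] uses $\sigma_k(x^*)\ge0$ for all $k$. In that case take $z^k=x^*$, and note that $x^*\in\Omega$. For $m=1$, this applies to every minimizer.
- Under (A), inequality (4) gives $F(x^k)\le F(x^0)$, so we can choose $z^k$ with $\|z^k-x^0\|^2\le R+1$.

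Theorem 1 corrects the printed statement of [14] in three ways.

1. That statement assumes only that $x^*\in X^*$. We require bounded iterates and $x^*\in\Omega$; see Examples 1 and 2.
2. Its constant is $\frac2\ell M(x^*)$ in place of $M(x^*)$, which is too small for $\ell>2$; see Example 3.
3. Its sum (ii) starts at $k=0$ and is bounded in terms of $x^*$, although its proof identifies $z$ with $x^*$. We start at $k=1$ and use $M(z)$; see Example 3. A finite bound independent of $z$ follows from (v).

Our bound (iii) is smaller than the printed one by the factor $6(\alpha-1)$, and (iv) identifies the limit.

**Remark 2** (sources of the ingredients). Lemma 3 is the one-step estimate of [11], with the multiplier retained. Up to scaling and a lower-order change in the coefficient of $d_k$, $H_k$ is the energy of [7, Definition 4.1]. A summed form of it appears in [12, Lemma 9], and energies of this kind are used in continuous time in [1]. The monotonicity of $V_k$ and the set $\Omega$ also occur in [7].

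A relative of (12) is used by Wu, Wang and Hu [13, Lemma 3.7] for a Newton method on a compact level set. They bound $u_0(x^k)$ by the gaps $F_i(x^k)-c_i$ on the support of a limiting multiplier. What we add is inequality (13), its summation by Abel's inequality, and the resulting treatment of the supremum through the sets $J(z)$.

## 5 Examples

These examples justify Remark 1 and play no part in the proofs. In all of them $f_i=0$, and $\ell=2$ unless stated otherwise.

Let $h$ be a closed convex function on $\mathbb R$ with $\inf h=0$ and $h(1)<\infty$. For $K>0$, consider
$$F_1(s,t)=h(s),\qquad F_2(s,t)=\max\{h(s)+Kt,\,0\},\qquad x^0=(1,0).$$
If $x^k=(s_k,0)$ and $y^{k+1}=(\eta,0)$, the objective of the subproblem is at least $h(s)-h(s_k)+(s-\eta)^2$, with equality at $t=0$. So all iterates have the form $(s_k,0)$, and $s_{k+1}$ minimizes $h(s)+(s-\eta)^2$. Also $u_0(x^k)=h(s_k)$.

For $\rho\in\operatorname{dom}h$, the point $z_\rho=(\rho,-h(\rho)/K)$ minimizes $F_2$. Hence $z_\rho\in X^*$, and $\sigma_k(z_\rho)=h(s_k)-h(\rho)$.

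**Example 1** ($X^*\ne\emptyset$ does not imply (v)). Let $h(s)=1/s$ for $s>0$, and $h(s)=+\infty$ otherwise. The steps $\tau_k=s_k-s_{k-1}$ satisfy $\tau_{k+1}=\beta_k\tau_k+1/(2s_{k+1}^2)$. By induction,
$$s_k\ge1,\qquad \frac1{2s_k^2}\le\tau_k\le\frac k2\qquad(k\ge1).$$
Thus $s_k=O(k^2)$, and $u_0(x^k)=1/s_k$ is not $o(1/k^2)$. If $\tau_k$ were $O(1/k)$, then $s_k=O(\log k)$, contradicting the lower bound on $\tau_k$. Both rates in (v) fail.

**Example 2** ($\Omega$ cannot be replaced by $X^*$). Let $h(s)=|s|$. Then $s_1=\frac12$ and $s_k=0$ for $k\ge2$, so the iterates are bounded. Take $x^*=z_\rho$ with $\rho>0$.

- Item (i) fails for large $\rho$, since $\mathscr E_2(z_\rho)-M(z_\rho)=(a-1-\frac1a)\rho+\frac1{4a}-a$.
- Item (iii) fails for $\rho=1$ and large $K$, also with the printed constant. Its left side is $\frac14$, while $M(z_1)=a/K^2$.
- The expression in (iv) tends to $-\infty$.

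**Example 3** (the constants). If $F\equiv0$, then $\mathscr E_k(x^*)=M(x^*)$ for all $\ell$ and $x^*$. So (i) is sharp, and the printed constant fails for every $\ell>2$.

If $m=n=1$, $F(s)=K|s|$ and $x^0=1$, then $\sigma_0(0)=K$, all $\sigma_k(0)\ge0$, and $M(0)=a$. Letting $K\to\infty$ shows that (ii) cannot include the term $k=0$.

Finally, let $F(s)=(s,\,K\max\{s,0\})$ with $K\ge1$ and $x^0=1$. Then $x^1=\frac12$, $x^2=0$, and $x^{k+1}=y^{k+1}\le0$ for $k\ge2$. These iterates do not depend on $K$. They converge to some $\bar x\in\Omega$, because $\prod_{j=2}^k\beta_j\le\frac2{k(k+1)}$. For $K\ge|\bar x|$, the sum in (ii) at $z=-K$ equals $\alpha K/2$. So $M(z)$ cannot be replaced by $M(\bar x)$.

## 6 Conclusions

For $\alpha>3$, every bounded run of Algorithm 1 converges to a weakly Pareto optimal point, with $u_0(x^k)=o(1/k^2)$ and steps of length $o(1/k)$. Beyond the usual one-step and energy estimates, the proof of these rates uses only inequality (13) and the finiteness of the number of objectives. We have not considered the inexact variant in [14] or the variable momentum rules in [7].
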